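\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\CP}{\mathsf{CP}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\MS}{\mathsf{MS}}
\newcommand{\VC}{\mathsf{VC}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Ceteris paribus counterfactuals with infinite clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Girard and Triplett gave completeness theorems for three readings of ceteris paribus counterfactuals: strict agreement, na\"ive counting and maximal supersets. They required the clause of things to be kept equal to be finite, and left the infinite case open. We give finitary complete calculi, with the finite model property, for all three readings when a clause may contain any set of propositional variables together with finitely many other formulas. On such clauses, counting compares finite numbers of disagreements, and maximal supersets use the standard truth condition for orders that may lack minimal elements. When the sets of variables are finite or cofinite, satisfiability is PSPACE-complete for the first two readings and EXPTIME-complete for the third, and the lower bounds already hold for finite clauses. Some restriction on clauses is necessary. Over well-founded models, admitting one particular decidable set of formulas as a clause makes validity $\Pi^1_2$-hard.
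\end{abstract}

\section{Introduction}

The aim of this paper is to axiomatise counterfactual reasoning in which infinitely many things are kept equal. Someone who says ``had I struck the match then, other things being equal, it would have lit'' has no finite list of other things in mind. The match stays dry and the oxygen stays in the room, and so on through indefinitely many conditions that the speaker has never considered. What can be listed are the few things allowed to vary. Von Wright \cite{vW} accordingly understood \emph{ceteris paribus} as holding fixed every propositional variable outside the statement at hand. In a language with infinitely many variables, that is an infinite clause.

Girard and Triplett \cite{GT} added ceteris paribus clauses to the counterfactuals of Lewis \cite{Lewis}, adapting the preference logic of van Benthem, Girard and Roy \cite{BGR}. Their conditional $[\phi,\Gamma]\psi$ says that $\psi$ would hold if $\phi$ did, with the formulas in $\Gamma$ kept equal. They read the proviso in three ways: all of $\Gamma$ is preserved ($\CP$), as many members as possible are preserved ($\NC$), or a maximal subset is preserved ($\MS$). Their main theorem is completeness for each reading when $\Gamma$ is finite, obtained by an exponential translation into Lewis's logic $\VC$. They leave infinite $\Gamma$ as an open problem. The restriction remains in their prioritised logic \cite{GT2}, and the significance-based logic of Delkos and Girlando \cite{DG} uses finite sets of literals. So the logic of von Wright's own clauses lies outside these results.

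The closest work on infinite clauses is by Seligman and Girard \cite{SG}, who treat strict agreement in modal logic. They axiomatise a weaker semantics, and recover the intended one for sets of formulas that are flexible enough to allow a suitable model to be built. Our treatment of $\CP$ follows the same idea. Aguilera-Ventura, Herzig, Liu and Lorini \cite{AHLL} use an infinite supply of variables to realise similarity orders as Hamming distances, and our treatment of $\NC$ uses spare variables in that way. We have, in addition, to realise the orders belonging to several overlapping clauses in a single model. We know of no earlier completeness theorem for either relaxed reading with infinite clauses in the language.

We prove completeness and the finite model property for all three readings, for clauses in which all but finitely many members are variables. Translation into $\VC$ is provably unavailable here, so we build models directly. The construction also determines the complexity of the logics, given an efficient notation for clauses. Friedman and Halpern \cite{FH} showed that $\VC$ is PSPACE-complete. We find that $\CP$ and $\NC$ cost nothing more, whereas $\MS$ is EXPTIME-complete, even with finite clauses and no nesting. Finally, we show that no effective calculus can cover all decidable clauses over well-founded models.

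\section{Counterfactuals}

Let $\Prop$ be a countably infinite set of variables. We use the models of \cite{GT}, including their limit assumption.

\begin{definition}[Models]
A \emph{conditional model} is a triple $\M=(W,\preceq,V)$, where $V$ is a valuation on the non-empty set $W$ and $\preceq$ assigns to each $w\in W$ a well-founded total preorder $\preceq_w$ on a set $W_w\subseteq W$ of \emph{entertainable} worlds. We require that $w\in W_w$ and that $w\prec_w u$ for every other $u\in W_w$.
\end{definition}

An infinite clause can turn a well-founded order into an ill-founded one. We therefore use the general truth condition of Burgess \cite{Burgess} and Veltman \cite{Veltman}. Say that $A>C$ \emph{holds} in a preorder $(U,\le)$ if
\begin{equation}\label{truth}
\forall u\in A\cap U\ \ \exists v\in A\cap U\ \big(v\le u\ \text{ and }\ \forall z\in A\cap U\,(z\le v\Rightarrow z\in C)\big).
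\end{equation}
When $\le$ is well-founded, this says just that the minimal members of $A\cap U$ lie in $C$. Condition (\ref{truth}) passes from $U$ to any downward closed subset. It passes back from a downward closed subset of $A\cap U$ that has a member below each member of $A\cap U$.

For a binary connective $>$, primitive or defined, consider the following familiar postulates.
\begin{center}
\begin{tabular}{ll}
(RE) & from $\phi\leftrightarrow\phi'$ infer $(\phi>\psi)\to(\phi'>\psi)$\\
(RK) & from $\bigwedge_{i<n}\psi_i\to\psi$ infer $\bigwedge_{i<n}(\phi>\psi_i)\to(\phi>\psi)$, for $n\ge0$\\
(ID) & $\phi>\phi$\\
(OR) & $(\phi>\chi)\land(\psi>\chi)\to((\phi\lor\psi)>\chi)$\\
(CM) & $(\phi>\psi)\land(\phi>\chi)\to((\phi\land\psi)>\chi)$\\
(CV) & $(\phi>\chi)\land\lnot(\phi>\lnot\psi)\to((\phi\land\psi)>\chi)$
\end{tabular}
\end{center}
Write $\mathsf P(>)$ for the first five and $\mathsf V(>)$ for all six. Under (\ref{truth}), $\mathsf P$ is sound for all preorders and $\mathsf V$ for total ones \cite{Burgess,Lewis}.

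\section{Infinite ceteris paribus clauses}

\begin{definition}[Language]
Formulas are generated by
\[
\phi\ ::=\ p\ \mid\ \bot\ \mid\ \lnot\phi\ \mid\ \phi\lor\psi\ \mid\ [\phi,\Gamma]\psi,
\]
where the clause $\Gamma$ is a set of previously generated formulas that is \emph{admissible}: all but finitely many of its members are variables.
\end{definition}

We put $\langle\phi,\Gamma\rangle\psi:=\lnot[\phi,\Gamma]\lnot\psi$, $\Diamond^\Gamma\phi:=\lnot[\phi,\Gamma]\bot$ and $\Diamond\phi:=\Diamond^\emptyset\phi$. Formulas with only empty clauses form the language of $\VC$. The \emph{depth} of a formula is its nesting depth of conditionals, counting those inside clauses. The letters $X,Y$ stand for subsets of $\Prop$, and $\Delta$ for a finite set of formulas. We write $X+\Delta$ for their union when they are disjoint.

\begin{definition}[Semantics]\label{sem}
Fix $\M$ and $w$. For $u\in W_w$, let $D_\Gamma(u)$ be the set of members of $\Gamma$ whose truth values at $u$ and $w$ differ. Each reading determines a preorder:
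\begin{center}
\begin{tabular}{|c|l|l|}
\hline
\emph{Reading} & \emph{Domain: those $u\in W_w$ with} & \emph{$u\le v$ iff}\\ \hline
$\CP$ & $D_\Gamma(u)=\emptyset$ & $u\preceq_w v$\\
$\NC$ & $D_\Gamma(u)$ finite & $|D_\Gamma(u)|<|D_\Gamma(v)|$, or they are equal and $u\preceq_w v$\\
$\MS$ & no restriction & $D_\Gamma(u)\subsetneq D_\Gamma(v)$, or they are equal and $u\preceq_w v$\\ \hline
\end{tabular}
\end{center}
Then $\M,w\models[\phi,\Gamma]\psi$ iff $A>C$ holds in this preorder, where $A$ and $C$ are the truth sets of $\phi$ and $\psi$. The Boolean clauses are classical. We write $\sqsubseteq^\Gamma$ for the $\MS$ order.
\end{definition}

For finite $\Gamma$ these are exactly the three semantics of \cite{GT}. For infinite $\Gamma$ we have made two choices. The first is to count disagreements, since a world that changes one variable and a world that changes a thousand both agree with $w$ on $\aleph_0$ of them. Worlds with infinitely many disagreements are set aside. If one prefers to keep them, all at distance $\aleph_0$, the resulting conditional is definable as $[\phi,\Gamma]\psi\land([\phi,\Gamma]\bot\to[\phi,\emptyset]\psi)$.

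The second choice is to use (\ref{truth}) for $\MS$. If the $\phi$-worlds are $u_0,u_1,\dots$ with $D_\Gamma(u_n)=\{p_n,p_{n+1},\dots\}$, then none is minimal, and quantifying over minimal worlds would make every conditional with antecedent $\phi$ true. Condition (\ref{truth}) avoids this.

\section{Axioms}

Each of our three calculi contains the classical tautologies, modus ponens, and the centring axiom
\[
\text{(Cent)}\qquad\phi\to([\phi,\Gamma]\psi\leftrightarrow\psi).
\]
For $A\subseteq\Delta$ put $\delta_A:=\bigwedge_{\alpha\in A}\alpha\land\bigwedge_{\alpha\in\Delta\setminus A}\lnot\alpha$. If $\delta_A$ is true at $w$, then $\delta_{A\sd B}$ is true at $u$ exactly when $D_\Delta(u)=B$. Here $\sd$ is symmetric difference.

\subsection{Strict agreement}

The calculus for $\CP$ adds three items, the last being the familiar reduction of a finite clause \cite{BGR,GT}.
\begin{center}
\begin{tabular}{ll}
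(C1) & $\mathsf V([\,\cdot\,,X]\,\cdot\,)$ for every $X$\\
(C2) & $\Diamond^X\phi\to\Diamond^Y\phi$, if $Y\subseteq X$\\
(C3) & $\delta_A\to([\phi,X+\Delta]\psi\leftrightarrow[\phi\land\delta_A,X]\psi)$
\end{tabular}
\end{center}

\subsection{Na\"ive counting}

Repeating a formula in a clause imposes a handicap on the worlds that change it. For an integer $k$ define
\[
\phi\le^X_k\psi\ :=\ \langle\phi\lor\psi,X+\Delta_k\rangle\phi,
\]
where $\Delta_k=\{\lnot^{2i}\phi:1\le i\le k\}$ if $k\ge0$, and $\Delta_k=\{\lnot^{2i}\psi:1\le i\le -k\}$ if $k<0$. For incompatible $\phi,\psi$ that are actually false, this says that $\phi$ is at least as close as $\psi$ after being charged $k$ extra disagreements. Let $\g^X(\phi_1,\dots,\phi_n):=\bigwedge_i(\lnot\phi_i\land\Diamond^X\phi_i)$. In (N3)--(N7), any two of $\phi,\psi,\chi$ must be tautologically incompatible.
\begin{center}
\begin{tabular}{ll}
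(N1) & $\mathsf V([\,\cdot\,,\Gamma]\,\cdot\,)$ for every $\Gamma$\\
(N2) & $\Diamond^\Gamma\phi\to\Diamond^{\Gamma'}\phi$, if $\Gamma'\setminus\Gamma$ is finite\\
(N3) & $\g^X(\phi,\psi)\to(\phi\le^X_k\psi)\lor(\psi\le^X_{-k}\phi)$\\
(N4) & $\g^X(\phi,\psi,\chi)\land(\phi\le^X_k\psi)\land(\psi\le^X_l\chi)\to(\phi\le^X_{k+l}\chi)$\\
(N5) & $\g^X(\phi,\psi)\to\lnot((\phi\le^X_k\psi)\land(\psi\le^X_l\phi))$, if $k+l>0$\\
(N6) & $\g^\emptyset(\phi,\psi)\to\lnot(\phi\le^\emptyset_k\psi)$, if $k>0$\\
(N7) & $\delta_A\land\g^X(\phi,\psi)\to(\langle\phi\lor\psi,X+\Delta\rangle\phi\leftrightarrow(\phi\le^X_{|B|-|C|}\psi))$,\\
 & if $A,B,C\subseteq\Delta$ and $\phi\to\delta_{A\sd B}$, $\psi\to\delta_{A\sd C}$ are tautologies
\end{tabular}
\end{center}

\subsection{Maximal supersets}

Here the useful auxiliary notion is a conditional that ignores every world, other than $w$, whose changes to $X$ include all those made by some $\beta$-world. It can be defined in the language (Lemma \ref{decomp}):
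\[
\phi\Rightarrow^X_\beta\psi\ :=\ (\phi\land\psi)\lor\big(\lnot\phi\land[\phi\lor\beta,X+\{\phi\land\lnot\beta\}](\psi\lor\beta)\big).
\]
Put $\Diamond^X_\beta\alpha:=\lnot(\alpha\Rightarrow^X_\beta\bot)$. Given $A,B\subseteq\Delta$, put $\phi_B:=\phi\land\delta_{A\sd B}$ and $\phi_{<B}:=\bigvee_{B'\subsetneq B}\phi_{B'}$.
\begin{center}
\begin{tabular}{ll}
(M1) & $\mathsf V([\,\cdot\,,\emptyset]\,\cdot\,)$, and $\mathsf P(\Rightarrow^X_\beta)$ for every $X$ and $\beta$\\
(M2) & $\Diamond^X_\beta\beta\to\beta$\\
(M3) & $\lnot\Diamond^X_\beta\alpha\land(\phi\Rightarrow^X_\alpha\psi)\to(\phi\Rightarrow^X_\beta\psi)$\\
(M4) & $\Diamond^X_\beta\alpha\to\Diamond\alpha$, and $\Diamond^Y_\beta\alpha\to\Diamond^X_\beta\alpha$ if $Y\subseteq X$\\
(M5) & $\lnot\phi\to((\phi\Rightarrow^\emptyset_\beta\psi)\leftrightarrow(\Diamond\beta\lor[\phi,\emptyset]\psi))$\\
(M6) & $\delta_A\land\lnot\phi\to\big([\phi,X+\Delta]\psi\leftrightarrow\bigwedge_{B\subseteq\Delta}(\phi_B\Rightarrow^X_{\phi_{<B}}\psi)\big)$
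\end{tabular}
\end{center}
The division into cases in (M6) is modelled on \cite[Lemma 5]{GT}. Our proofs do not depend on the translations given there.

\section{Theorems}

The proofs of the following results are in the appendix.

\begin{theorem}\label{main}
Fix one of the readings $\CP$, $\NC$, $\MS$ of Definition \ref{sem}. For a formula $\theta$ with admissible clauses, the following are equivalent:
\begin{enumerate}
\item $\theta$ is derivable in the calculus for that reading;
\item $\theta$ is valid in all conditional models;
\item $\theta$ is valid in all finite conditional models.
\end{enumerate}
\end{theorem}

The proof uses only finite clauses and finite modifications of the clauses in $\theta$. It thus applies to any sublanguage whose stock of clauses contains $\emptyset$ and is closed under finite modification. Taking the finite clauses gives completeness for the language of \cite{GT}. Taking the finite and cofinite sets of variables, with finitely many other formulas, gives a recursive axiomatisation that covers von Wright's clauses. By the third item, the same calculi are complete if one admits only models in which all the orders $\sqsubseteq^\Gamma$ are well-founded.

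To measure complexity, we write a clause as a name for its set of variables followed by a list of its other members. A system of names is \emph{efficient} if finite sets may be named by listing them, and a polynomial-time algorithm, given names for $X$ and $Y$, decides whether $X\setminus Y$ is finite and lists it if so. The obvious names for finite and cofinite sets are efficient.

\begin{theorem}\label{complexity}
With any efficient system of names, satisfiability is PSPACE-complete under $\CP$ and $\NC$, and NP-complete for each fixed bound on depth. Under $\MS$ it is EXPTIME-complete. All lower bounds hold for finite clauses, and that for $\MS$ holds for formulas of depth one with five conditionals.
\end{theorem}

\begin{corollary}
Unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$, no polynomial-time translation of the $\MS$ logic of finite clauses into $\VC$ preserves satisfiability and unsatisfiability.
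\end{corollary}

For translations that preserve meaning, no complexity assumption is needed.

\begin{theorem}\label{succinct}
Let $X\subseteq\Prop\setminus\{p,q\}$, and fix any of the three readings. If $X$ is finite, every $\VC$-formula equivalent to $\langle p,X\rangle q$ has at least $2^{|X|}$ conditional subformulas. If $X$ is infinite, there is no such formula.
\end{theorem}

Definition \ref{sem} makes sense for clauses that are not admissible. Theorem \ref{main}, however, does not extend to all of them.

\begin{theorem}\label{barrier}
There is a decidable set $\Gamma_*$ of $\VC$-formulas of depth one such that, under each reading, validity over (well-founded) conditional models is $\Pi^1_2$-hard for formulas whose only clauses are $\emptyset$ and $\Gamma_*$.
\end{theorem}

So this language has no recursive axiomatisation. Nor is it axiomatised by a recursive calculus with $\omega$-rules, since the theorems of such a calculus form a $\Pi^1_1$ set.

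\section{Concluding remarks}

Keeping infinitely many variables equal adds expressive power to Lewis's logic. It requires neither infinitary rules nor infinite models, and with efficient names it leaves the complexity of each reading unchanged. What does affect complexity is the choice between counting changes and comparing them by inclusion. We end with three limits of these results.

\medskip
\noindent\emph{Other clauses.} Theorems \ref{main} and \ref{barrier} leave room for tractable families of clauses with infinitely many compound formulas. We have not classified these.

\noindent\emph{Other frames.} Our models impose no connection between $W_w$ and $W_u$, and the proofs use this freedom. When every world is entertainable from every other, strict agreement on finite sets of variables is already NEXPTIME-complete \cite{GLS}.

\noindent\emph{Iterated updates.} We evaluate nested conditionals in the original model, as the completeness theorem of \cite{GT} does. The logic of successive model updates is not treated here.

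\appendix
\section{Appendix}

\subsection{Soundness}

Fix $\M$ and $w$, and let worlds range over $W_w$. Put
\[
O^X_\beta=\{u:\text{no $\beta$-world $v$ has }D_X(v)\subseteq D_X(u)\},\qquad U^X_\beta=O^X_\beta\cup\{w\}.
\]
Both sets are downward closed under $\sqsubseteq^X$.

\begin{lemma}\label{decomp}
Use the $\MS$ reading.
\begin{enumerate}
\item For $B\subseteq\Delta$, let $G_B$ be the set of $\phi$-worlds $u$ with $D_\Delta(u)=B$ such that no $\phi$-world $v$ has both $D_\Delta(v)\subsetneq B$ and $D_X(v)\subseteq D_X(u)$. Then $w\models[\phi,X+\Delta]\psi$ iff $\phi>\psi$ holds in $(G_B,\sqsubseteq^X)$ for every $B$.
\item $w\models\phi\Rightarrow^X_\beta\psi$ iff $\phi>\psi$ holds in $(U^X_\beta,\sqsubseteq^X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $u$ be a $\phi$-world in no $G_B$. Among the $\phi$-worlds $v$ with $D_\Delta(v)\subsetneq D_\Delta(u)$ and $D_X(v)\subseteq D_X(u)$, choose one with $D_\Delta(v)$ minimal. Then $v\sqsubseteq^{X+\Delta}u$ and $v$ lies in some $G_B$. Next, if $u\in G_B$, every $\phi$-world $v\sqsubseteq^{X+\Delta}u$ has $D_\Delta(v)=B$ and lies in $G_B$. On $G_B$ the orders $\sqsubseteq^{X+\Delta}$ and $\sqsubseteq^X$ coincide. The claim follows from the remarks after (\ref{truth}).

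(2) If $w\models\phi$, both sides say that $w\models\psi$. Otherwise apply (1) to the antecedent $\phi\lor\beta$ with $\Delta=\{\phi\land\lnot\beta\}$. The members of $G_\emptyset$ are the $\beta$-worlds, which satisfy the consequent $\psi\lor\beta$. The members of $G_\Delta$ are the $\phi$-worlds of $U^X_\beta$, at which $\psi\lor\beta$ is equivalent to $\psi$.
\end{proof}

\begin{lemma}\label{sound}
Each calculus is sound for its reading.
\end{lemma}

\begin{proof}
(Cent) holds because $w$ is strictly least in every order. The $\CP$ and $\NC$ orders are total, which gives (C1) and (N1). Axioms (C2), (C3) and (N2) are immediate from the domains of these orders.

Suppose $\g^X(\phi)$ holds under $\NC$. Let $(\kappa_\phi,\rho_\phi)$ be the lexicographically least pair consisting of $|D_X(u)|$ and the $\preceq_w$-rank of $u$, for a $\phi$-world $u$ with $D_X(u)$ finite. If $\g^X(\phi,\psi)$ holds and $\phi,\psi$ are incompatible, then $\phi\le^X_k\psi$ says that $(\kappa_\phi+k,\rho_\phi)\le(\kappa_\psi,\rho_\psi)$. This gives (N3)--(N5), and also (N6), since $\kappa=0$ when $X=\emptyset$. Both sides of (N7) say that $(\kappa_\phi+|B|,\rho_\phi)\le(\kappa_\psi+|C|,\rho_\psi)$.

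For $\MS$ we use Lemma \ref{decomp}(2), which gives (M1) at once. (M2) holds since $O^X_\beta$ contains no $\beta$-world. If $U^X_\beta$ contains no $\alpha$-world, then $O^X_\beta\subseteq O^X_\alpha$, because any $v$ with $D_X(v)\subseteq D_X(u)$ and $u\in O^X_\beta$ is itself in $O^X_\beta$. So $U^X_\beta$ is a downward closed subset of $U^X_\alpha$, and (M3) follows. (M4) holds since $U^Y_\beta\subseteq U^X_\beta\subseteq W_w$ for $Y\subseteq X$. (M5) holds since $O^\emptyset_\beta$ is $\emptyset$ or $W_w$ according as there is or is not a $\beta$-world. Under the hypotheses of (M6), the $\phi_B$-worlds of $U^X_{\phi_{<B}}$ form $G_B$, so Lemma \ref{decomp}(1) applies.
\end{proof}

\subsection{From sketches to models}

Fix a reading and a formula $\theta$. Consider the sets $\Gamma\cap\Prop$, for $\Gamma$ empty or a clause occurring anywhere in $\theta$. Let $F$ contain the members of every finite difference of two of these sets, and every variable that occurs in $\theta$ other than as a member of a clause. Then $F$ is finite. Put $Q=\Prop\setminus F$. From now on we split each clause of $\theta$ as $X+\Delta$ with $X=\Gamma\cap Q$, and call $X$ its \emph{core}. Let $\X$ consist of the cores and $\emptyset$. By the choice of $F$,
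\begin{equation}\label{gap}
\text{for }X,Y\in\X,\text{ the set }X\setminus Y\text{ is empty or infinite.}
\end{equation}
Fix a linear order of $\X$ extending inclusion.

Let $\Sigma$ be the least set that contains $\theta$, is closed under Boolean subformulas, and contains $\phi$, $\psi$ and the members of $\Delta$ whenever it contains $[\phi,X+\Delta]\psi$. It is finite, and the variables belonging to it lie in $F$. Let $\Sigma_d$ consist of its members of depth at most $d$. A \emph{$d$-type} is a subset of $\Sigma_d$ that respects $\bot$, $\lnot$ and $\lor$. We identify it with the conjunction of its members and the negations of the other members of $\Sigma_d$.

Fix a $d$-type $t$ with $d\ge1$. It is \emph{centred} if, whenever $[\phi,\Gamma]\psi\in\Sigma_d$ and $\phi\in t$, this conditional is in $t$ iff $\psi\in t$. The conditionals of $\Sigma_d$ with antecedent outside $t$ are the \emph{counterfactuals of $t$}. For a $(d-1)$-type $s$, let $D_\Delta(s)$ be the set of members of $\Delta$ that belong to exactly one of $s,t$.

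A \emph{star} is a finite totally preordered set of points, each point $i$ carrying a $(d-1)$-type $s_i$ and a set $E_i\subseteq Q$. It gives a verdict on each counterfactual of $t$ by Definition \ref{sem}, using
\[
D_{X+\Delta}(i)=(E_i\cap X)\cup D_\Delta(s_i).
\]
It \emph{fits} $t$ if the counterfactuals that it makes true are exactly those belonging to $t$.

\begin{lemma}\label{glue}
If $t$ is centred and is fitted by a star whose types all have finite models, then $t$ has a finite model.
\end{lemma}

\begin{proof}
Take disjoint finite models $\M_i$ with $\M_i,u_i\models s_i$. Complementing, throughout $\M_i$, the truth sets of some variables from $Q$ changes no disagreement between two of its worlds on a core. By induction it changes the truth value of no formula of $\Sigma$. We may therefore assume that the variables of $Q$ true at $u_i$ are exactly those in $E_i$.

Take the union of the $\M_i$ and add a world $w$ at which just the variables in $t$ are true. Let $w$ entertain itself first and then the $u_i$, ordered as in the star. Truth at the old worlds is unaffected. By induction on formulas of $\Sigma_d$, those true at $w$ are exactly those in $t$. For a conditional, use centredness if its antecedent is in $t$. Otherwise $w$ is not an antecedent-world, and the truth value at $w$ is the verdict of the star.
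\end{proof}

In a star, all the clauses share one order and one family of sets $E_i$. A sketch instead describes each core separately. Let $T$ be a set of $(d-1)$-types. A \emph{ranking} is a total preorder on a subset of $T$, called its domain. A \emph{$\phi$-type} is a type containing $\phi$.

\begin{definition}[Sketches]
For $\CP$ and $\NC$, a \emph{sketch over $T$} assigns to each $X\in\X$ a ranking $r_X$ with domain $S_X$ and a map $\kappa_X:S_X\to\mathbb N$, such that $\kappa_\emptyset=0$ and $S_X\subseteq S_Y$ whenever $Y\subseteq X$. It makes $[\phi,X+\Delta]\psi$ true if $\psi$ belongs to
\begin{itemize}
\item ($\CP$) every $r_X$-minimal member of the set of $\phi$-types $s\in S_X$ with $D_\Delta(s)=\emptyset$;
\item ($\NC$) every minimal $\phi$-type in $S_X$, ordering first by $\kappa_X(s)+|D_\Delta(s)|$ and then by $r_X$.
\end{itemize}
For $\MS$, a sketch assigns to each $X\in\X$ a set $\R_X$ of rankings, such that
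\begin{itemize}
\item[(a)] $\R_\emptyset$ has one member, whose domain $S$ includes the domains of all the rankings;
\item[(b)] if $Y\subseteq X$, the domain of any member of $\R_Y$ is the domain of some member of $\R_X$.
\end{itemize}
It makes $[\phi,X+\Delta]\psi$ true if, for every $r\in\R_X$, the formula $\psi$ belongs to every minimal $\phi$-type in the domain of $r$. Here $s$ is below $s'$ if $D_\Delta(s)\subsetneq D_\Delta(s')$, or these sets are equal and $s$ is below $s'$ in $r$. Fitting is defined as for stars.
\end{definition}

\begin{lemma}\label{realise}
Every sketch over $T$ gives the same verdicts as some star with types in $T$.
\end{lemma}

\begin{proof}
The star will be a sequence of \emph{blocks}, each a copy of a ranking. Points in an earlier block are strictly closer than points in a later one.

\medskip\noindent\emph{Strict agreement.} Take one block for each $X\in\X$, a copy of $r_X$, in the fixed order of $\X$. Give its points the set $E=Q\setminus X$. For a clause with core $Y$, only blocks $X\supseteq Y$ agree on $Y$. If $X\supsetneq Y$, every type of block $X$ also occurs in the earlier block $Y$. So block $Y$ determines the verdict, as required.

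\medskip\noindent\emph{Counting.} Use the same blocks. By recursion along $\X$ define finite sets
\[
C_X=\bigcup\{P_{Y,s}:Y\subsetneq X,\ s\in S_Y\},\qquad P_{X,s}\subseteq X\setminus C_X\ \text{ with }\ |P_{X,s}|=\kappa_X(s).
\]
This is possible because $\kappa_\emptyset=0$ and the other cores are infinite. Give the point of type $s$ in block $X$ the set $(Q\setminus X)\cup C_X\cup P_{X,s}$.

Consider a clause with core $Y$. By (\ref{gap}), points in blocks $X\not\supseteq Y$ have infinitely many disagreements and are discarded. If $X\supsetneq Y$ and $s\in S_X$, then $C_Y\cup P_{Y,s}\subseteq C_X$. So the point of type $s$ in block $Y$ has no more disagreements than the one in block $X$, and it comes earlier. Again block $Y$ determines the verdict. In that block the number of disagreements is $|C_Y|+\kappa_Y(s)+|D_\Delta(s)|$, and $|C_Y|$ is constant.

\medskip\noindent\emph{Maximal supersets.} We group blocks into \emph{components}, each having a base $X_c\in\X$ and a domain. For each $X\in\X$ there is a \emph{helper} component $h_X$, with base $\emptyset$ and domain $S$. For each $X\ne\emptyset$ and $r\in\R_X$ there is a \emph{witness} component, with base $X$ and the domain of $r$. A component $c$ has a block $(c,Y)$ for each $Y\supseteq X_c$ in $\X$. This block is a copy of a member of $\R_Y$ with the domain of $c$, which exists by (b). For the witness of $r$, the block $(c,X_c)$ is a copy of $r$ itself. List the components with the helpers first, and list the blocks of each component in the order of $\X$.

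By (\ref{gap}) we can choose pairwise disjoint finite subsets $N$ and $M_c$ of $Q$, with one $M_c$ for each component, such that each of them meets every non-empty $X\setminus Y$ with $X,Y\in\X$. Put
\[
K_c=\begin{cases}M_c&\text{if $c$ is a helper,}\\[2pt] M_c\cup\bigcup_{X\not\supseteq X_c}(M_{h_X}\cap X)&\text{if $c$ is a witness.}\end{cases}
\]
Every point of block $(c,Y)$ receives the set $E(c,Y)=K_c\cup(N\setminus Y)$. Now fix a counterfactual $[\phi,X+\Delta]\psi$.

\emph{Every minimal $\phi$-point lies in a block of the form $(c,X)$.} Take a point in $(c,Y)$ with $Y\ne X$. We find a point of the same type strictly below it. If $X\supseteq X_c$, use the block $(c,X)$. We have $E(c,X)\cap X=K_c\cap X\subseteq E(c,Y)\cap X$. The inclusion is proper unless $X\subseteq Y$, and in that case $(c,X)$ is the earlier block. If $X\not\supseteq X_c$, then $c$ is a witness, and we use $(h_X,X)$. This block is earlier, has domain $S$, and satisfies $E(h_X,X)\cap X=M_{h_X}\cap X\subseteq K_c$. This proves the claim. Each block $(c,X)$ copies a member of $\R_X$ and has constant $E$. So a counterfactual true in the sketch is true in the star.

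\emph{Conversely,} let $r\in\R_X$. Let $c$ be the witness of $r$ if $X\neq\emptyset$, and the first helper if $X=\emptyset$. We show that a $\phi$-point $u$ that is minimal within $(c,X)$ is minimal in the star. Suppose a $\phi$-point $v$ of block $(c',Y)$ is strictly below $u$. Then $E(c',Y)\cap X\subseteq K_c$.

If $X\ne\emptyset$, this forces $X\subseteq Y$, since otherwise $N$ meets $X\setminus Y$. It also gives $M_{c'}\cap X\subseteq K_c$, which forces $c'=c$. Indeed, if $c'$ is another witness, or is $h_{X'}$ with $X'\supseteq X$, then $M_{c'}$ meets $X$ and misses $K_c$. If $c'=h_{X'}$ with $X'\not\supseteq X$, then $M_{c'}$ meets $X\setminus X'$, whereas $M_{c'}\cap K_c\subseteq X'$.

So, whether or not $X$ is empty, $v$ has the same disagreements on $X$ as $u$, its type is in the domain of $r$, and its block is no earlier than $(c,X)$. The point of that type in $(c,X)$ is then at least as good as $v$, hence strictly below $u$. This is a contradiction. So a counterfactual false in the sketch is false in the star.
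\end{proof}

\subsection{From consistent sets to sketches}

Let $H$ be a maximal consistent set of the relevant calculus, with $d$-type $t$. Let $T$ be the set of consistent $(d-1)$-types other than the one belonging to $H$. Call $\phi$ \emph{remote} if it is provably equivalent to the disjunction of a subset of $T$, which we denote by $\|\phi\|$. No remote formula is in $H$. Every Boolean combination of members of $\Sigma_{d-1}$ that is not in $H$ is remote.

The next lemma is a finite form of the representation theorems of Kraus, Lehmann and Magidor \cite{KLM,LM}. We include a proof because we need all the rankings to have the same domain.

\begin{lemma}\label{rank}
Suppose the calculus contains $\mathsf P(>)$, and let $Z=\{s\in T:(s>\bot)\notin H\}$. There is a non-empty set of rankings with domain $Z$ with the following property. For remote $\phi$ and any Boolean combination $\psi$ of members of $\Sigma_{d-1}$, we have $(\phi>\psi)\in H$ iff, in each of the rankings, every minimal member of $\|\phi\|\cap Z$ implies $\psi$. If the calculus contains $\mathsf V(>)$, one ranking suffices.
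\end{lemma}

\begin{proof}
For $A\subseteq T$, let $f(A)$ be the least $B\subseteq A$ with $(\bigvee A>\bigvee B)\in H$. It exists by (ID) and (RK). Together with (RE), these also show that $(\phi>\psi)\in H$ iff every member of $f(\|\phi\|)$ implies $\psi$. For $A\subseteq B$ we have:
\begin{itemize}
\item[(i)] $f(B)\cap A\subseteq f(A)$, since $f(B)\subseteq f(A)\cup(B\setminus A)$ by (OR);
\item[(ii)] if $f(B)\subseteq A$ then $f(A)\subseteq f(B)$, by (CM);
\item[(iii)] given (CV), if $f(B)$ meets $A$ then $f(A)\subseteq f(B)$.
\end{itemize}
Applying (i) and (ii) to singletons shows that $f(A)\subseteq Z$, and that $f(A)\neq\emptyset$ when $A$ meets $Z$. By (i) and (ii) again, $f(A)=f(A\cap Z)$. So we need only consider non-empty $A\subseteq Z$.

Build a ranking by starting with $Z_0=Z$ and repeatedly removing a non-empty layer $L_i\subseteq f(Z_i)$ from the remainder $Z_i$. If $L_i$ is the first layer to meet $A$, then $A\subseteq Z_i$. The minimal members of $A$ form $A\cap L_i$, which is included in $f(A)$ by (i). Given (CV), take $L_i=f(Z_i)$ throughout, and (iii) makes the inclusion an equality.

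In general take all rankings built in this way. Given $A$, choose $L_i=f(Z_i)\setminus A$ for as long as this is non-empty. When it is first empty we have $f(Z_i)\subseteq A\subseteq Z_i$, so $f(A)\subseteq f(Z_i)$ by (ii). Choosing $L_i=f(Z_i)$ at that stage makes every member of $f(A)$ minimal in $A$.
\end{proof}

\begin{lemma}\label{extract}
Some sketch over $T$ fits $t$.
\end{lemma}

\begin{proof}
In the reduction axioms we take $A=\Delta\cap t$, so that $\delta_A\in H$.

\medskip\noindent\emph{Strict agreement.} Let $r_X$ be the ranking that Lemma \ref{rank} gives for $[\,\cdot\,,X]\,\cdot\,$, and put $\kappa_X=0$. The domains are nested by (C2), and the sketch fits by (C3).

\medskip\noindent\emph{Counting.} Let $S_X=\{s\in T:\Diamond^Xs\in H\}$. These sets are nested by (N2). Fix $X$ and define a relation on $S_X\times\mathbb Z$ by
\[
(s,i)\le(s',j)\quad\text{iff}\quad s=s'\text{ and }i\le j,\ \text{ or }\ s\ne s'\text{ and }(s\le^X_{i-j}s')\in H.
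\]
It is invariant under adding the same integer to $i$ and $j$, and it is total by (N3). For three distinct types, transitivity is (N4). By (N5), $(s,i)\le(s',j)\le(s,l)$ implies $i\le l$. The remaining cases follow from this and totality. For instance, if $i<j$ and $(s,j)\le(s',l)$, then $(s',l)\le(s,i)$ is impossible, so $(s,i)\le(s',l)$. Thus $\le$ is a total preorder.

Let $m$ bound the sizes of the sets $\Delta$. We claim that there are $\kappa_X$ and $r_X$ such that, for $0\le i,j\le m$,
\begin{equation}\label{lex}
(s,i)\le(s',j)\quad\text{iff}\quad(\kappa_X(s)+i,\,s)\le(\kappa_X(s')+j,\,s')\text{ lexicographically,}
\end{equation}
the second coordinates being compared by $r_X$. If $X=\emptyset$, then (N6) gives $(s,i)<(s',j)$ whenever $i<j$. We take $\kappa_\emptyset=0$ and let $r_\emptyset$ compare the pairs $(s,0)$.

Otherwise call $s$ and $s'$ \emph{commensurable} if $(s,-n)\le(s',0)\le(s,n)$ for some $n$. This is an equivalence relation. Of two different classes, all pairs over one lie strictly below all pairs over the other. In each class fix a member $a$, and let $\lambda(s)$ be the integer with
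\[
(a,\lambda(s))\le(s,0)<(a,\lambda(s)+1).
\]
Let $r_X$ compare types by the pairs $(s,-\lambda(s))$. By invariance, (\ref{lex}) holds within each class with $\lambda$ in place of $\kappa_X$. Obtain $\kappa_X$ by adding a constant to $\lambda$ on each class, so that all values are non-negative and the values on a higher class exceed those on a lower class by more than $m$. This proves the claim.

Now let $\Gamma=X+\Delta$. By (N1), Lemma \ref{rank} gives a single ranking for $[\,\cdot\,,\Gamma]\,\cdot\,$, and by (N2) its domain is $S_X$. It puts $s$ at or below a different type $s'$ iff $\langle s\lor s',\Gamma\rangle s\in H$. By (N7) this holds iff $(s,|D_\Delta(s)|)\le(s',|D_\Delta(s')|)$. By (\ref{lex}), the ranking is the order that the sketch uses for $\Gamma$. So the sketch fits.

\medskip\noindent\emph{Maximal supersets.} Let $\R_\emptyset$ consist of the ranking for $[\,\cdot\,,\emptyset]\,\cdot\,$, with domain $S$. For remote $\beta$ put $Z^X_\beta=\{s\in T:\Diamond^X_\beta s\in H\}$. For $X\ne\emptyset$, let $\R_X$ be the union, over remote $\beta$, of the sets of rankings that Lemma \ref{rank} gives for $\Rightarrow^X_\beta$. For remote $\alpha$, that lemma shows that $\lnot\Diamond^X_\beta\alpha\in H$ iff $Z^X_\beta$ misses $\|\alpha\|$. In particular $Z^X_\beta$ misses $\|\beta\|$, by (M2).

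Condition (a) follows from (M4). For (b), note that $S=Z^\emptyset_\bot$ by (M5). So the domain of any member of $\R_Y$ has the form $Z=Z^Y_\beta$. Let $X\supseteq Y$ be non-empty, and put $\alpha=\bigvee(T\setminus Z)$. Then $\lnot\Diamond^Y_\beta\alpha\in H$, and (M3), (M4), (M2) give in turn
\[
Z\subseteq Z^Y_\alpha\subseteq Z^X_\alpha\subseteq Z.
\]
Thus $Z$ is the domain of a member of $\R_X$.

Next we claim that, for remote $\chi$ and $\beta$ and for $\psi\in\Sigma_{d-1}$, we have $(\chi\Rightarrow^X_\beta\psi)\in H$ iff, in every $r\in\R_X$ whose domain misses $\|\beta\|$, the minimal members of $\|\chi\|$ contain $\psi$. For $X=\emptyset$ this is (M5). Let $X\ne\emptyset$. The direction from right to left holds because the rankings for $\Rightarrow^X_\beta$ are among those considered. For the other direction, let $r$ be a ranking for $\Rightarrow^X_{\beta'}$ whose domain misses $\|\beta\|$. Then $\lnot\Diamond^X_{\beta'}\beta\in H$, so $(\chi\Rightarrow^X_{\beta'}\psi)\in H$ by (M3), and Lemma \ref{rank} applies.

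Finally, let $[\phi,X+\Delta]\psi$ be a counterfactual of $t$. A $\phi$-type $s$ in the domain of $r$ with $D_\Delta(s)=B$ is minimal, in the sense of the sketch, iff that domain misses $\|\phi_{<B}\|$ and $s$ is $r$-minimal in $\|\phi_B\|$. The claim and (M6) therefore show that the sketch fits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{sound} it suffices to give each consistent formula $\theta$ a finite model. We show by induction on $d$ that every consistent $d$-type $t$ has one. For $d=0$ a single world will do. For $d\ge1$, extend $t$ to a maximal consistent set. By (Cent), $t$ is centred. Lemmas \ref{extract} and \ref{realise} give a star that fits $t$ and has consistent types. The induction hypothesis and Lemma \ref{glue} complete the step. A consistent $\theta$ belongs to some consistent type, so it has a finite model.
\end{proof}

Consistency, satisfiability and finite satisfiability now coincide. Lemmas \ref{glue}, \ref{realise} and \ref{extract} therefore yield the following test.

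\begin{corollary}\label{test}
For $d\ge1$, a $d$-type is satisfiable iff it is centred and is fitted by a sketch over the satisfiable $(d-1)$-types. Every $0$-type is satisfiable.
\end{corollary}

\subsection{Complexity}

\begin{proof}[Proof of Theorem \ref{complexity}]
With efficient names, we can compute $F$, $\Sigma$, the split of each clause, and the inclusions between cores in polynomial time. Let $n=|\Sigma|$, which also bounds each $|\Delta|$.

\medskip\noindent\emph{$\CP$ and $\NC$.} Suppose a sketch fits $t$. For each counterfactual of $t$ that has a minimal antecedent-type, keep one such type, choosing one that omits the consequent if the verdict is false. Restrict the sketch to the types kept, of which there are at most $n$. Since the orders are total, no verdict changes. Now shift the values of each $\kappa_X$ so that the least is $0$, and shorten to $n+1$ every larger gap between consecutive values. This affects no comparison used in a verdict, and the resulting sketch has polynomial size.

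To test a type, check that it is centred, guess a small sketch, check that it fits, and test its types recursively, one at a time. This is correct by Corollary \ref{test}. It uses nondeterministic polynomial space, so satisfiability is in PSPACE. At a fixed depth $d$ there are $O(n^d)$ calls, so the problem is in NP, and it is NP-hard because it includes propositional logic.

For PSPACE-hardness, note that $\Diamond$ is the ordinary modality of the reflexive relation $u\in W_w$. Every reflexive relation arises in this way, by ranking $w$ first and its other successors equally. Satisfiability in the modal logic $\mathsf{KT}$ is PSPACE-hard \cite{Ladner}.

\medskip\noindent\emph{$\MS$, upper bound.} We compute the satisfiable types depth by depth. It suffices to decide in time $2^{O(n^2)}$ whether a given $t$ is fitted by a sketch over a given non-empty $T$. Call a counterfactual of $t$ \emph{positive} if it is in $t$, and \emph{negative} otherwise.

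A fitting sketch can be thinned as follows. Keep the member of $\R_\emptyset$, and for each negative $\nu$ with non-empty core $X_\nu$ keep a ranking that refutes it. For each ranking so kept and each larger core, keep a ranking with the same domain. The result is still a fitting sketch. So we seek one ranking for each \emph{slot} $(c,Y)$, where $c$ is $0$ or such a $\nu$, where $X_0=\emptyset$, and where $Y\supseteq X_c$. A negative $\nu$ is to be refuted in the slot $(\nu,X_\nu)$, or in $(0,\emptyset)$ if its core is empty.

Represent rankings by maps $T\to\{1,\dots,L,\infty\}$, where $L=|T|\le2^n$ and $\infty$ marks the types outside the domain. Try every way of choosing, for each negative $\nu$, a rank $\ell_\nu\le L$ and a type $s_\nu$ containing its antecedent but not its consequent. There are at most $L^{2n}$ ways. Let the Boolean variable $x(\sigma,s,i)$ say that $s$ has rank at most $i$ in slot $\sigma$, with $x(\sigma,s,0)$ false. The requirements are:
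\begin{enumerate}
\item $x(\sigma,s,i)\to x(\sigma,s,i+1)$, for $i<L$.
\item $x((c,Y),s,L)\to x((c,Y'),s,L)$ and $x((c,Y),s,L)\to x((0,\emptyset),s,L)$.
\item For each positive $[\phi,Y+\Delta]\psi$, slot $\sigma=(c,Y)$, rank $i$, and $\phi$-type $s$ omitting $\psi$,
\[
x(\sigma,s,i)\ \to\bigvee_{D_\Delta(s')\subsetneq D_\Delta(s)}x(\sigma,s',L)\ \lor\bigvee_{D_\Delta(s')=D_\Delta(s)}x(\sigma,s',i-1),
\]
where $s'$ ranges over $\phi$-types.
\item For each negative $\nu=[\phi,X+\Delta]\psi$ with its slot $\sigma$, the literal $x(\sigma,s_\nu,\ell_\nu)$. Also, for $\phi$-types $s'$, the literal $\lnot x(\sigma,s',L)$ if $D_\Delta(s')\subsetneq D_\Delta(s_\nu)$, and the literal $\lnot x(\sigma,s',\ell_\nu-1)$ if these sets are equal.
\end{enumerate}
The first two items describe a sketch. The third says that no counterexample to a positive counterfactual is minimal, and the fourth that $s_\nu$ has rank $\ell_\nu$ and is minimal. Each requirement is a disjunction with at most one negated variable. After reversing all signs we have a Horn formula of size $2^{O(n)}$, whose satisfiability can be tested in time polynomial in its size \cite{DowGal}.

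\medskip\noindent\emph{$\MS$, lower bound.} We show that $\MS$ conditionals express inclusion dependencies. The encoding of alternation by inclusions follows Hella, Kuusisto, Meier and Vollmer \cite{HKMV}.

Every language in EXPTIME is accepted by an alternating polynomial-space machine all of whose computations halt \cite{CKS}. We may assume that each non-halting configuration has two successors. Given an input, code configurations by bit strings of polynomial length. There are Boolean formulas $\mathit{Init}(x^0)$ and $\mathit{Step}(x^0,x^1,x^2)$ of polynomial size with the following meanings. The first says that $x^0$ is initial. The second says that one of three cases holds:
\begin{itemize}
\item $x^0$ halts and accepts, and $x^1=x^2=x^0$;
\item $x^0$ is universal, and $x^1,x^2$ are its two successors;
\item $x^0$ is existential, and $x^1=x^2$ is a successor of it.
\end{itemize}
Call a set of triples satisfying $\mathit{Step}$ \emph{closed} if the second and third components of each member are first components of members. Since all computations halt, the input is accepted iff some closed set has a member satisfying $\mathit{Init}$.

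Take tuples of variables $x^0,x^1,x^2,k$, a primed copy of each of these variables, and tags $a_0,a_1,a_2$. Let $\eta_j$ say that $a_j$ is the only true tag, that each primed variable has the opposite value to its original, that $\mathit{Step}$ holds, and that $k=x^j$. Let $\Gamma_x$ consist of the variables of $x^0,x^1,x^2$ and their copies, and $\Gamma_k$ of those of $k$ and their copies. Let $\theta$ say that all these variables and tags are false, and that
\[
\Diamond(\eta_0\land\mathit{Init})\ \land\bigwedge_{j=1,2}\Big([\eta_0\lor\eta_j,\Gamma_x\cup\{a_0\}]\eta_j\ \land\ [\eta_j\lor\eta_0,\Gamma_k\cup\{a_j\}]\eta_0\Big).
\]
Seen from a world where all the variables are false, a disagreement set is just the set of true members of the clause. Let $\Gamma$ be $\Gamma_x$ or $\Gamma_k$. Because of the primed copies, the sets $D_\Gamma(u)$ of worlds satisfying some $\eta_j$ form an antichain. Hence, for $i\ne j$, the conditional $[\eta_i\lor\eta_j,\Gamma\cup\{a_i\}]\eta_j$ is true iff every entertainable $\eta_i$-world agrees on $\Gamma$ with an entertainable $\eta_j$-world. Indeed, such a partner lies strictly below the $\eta_i$-world, and without one the closest $\eta_i$-world with those values is minimal.

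In a model of $\theta$, the triples of the entertainable $\eta_0$-worlds therefore form a closed set with an initial member. Conversely, such a set gives a model of $\theta$: let the root entertain, for each triple and each $j$, one $\eta_j$-world carrying that triple.
\end{proof}

\subsection{Limits of translation and axiomatisation}

\begin{proof}[Proof of Theorem \ref{succinct}]
Let $Y\subseteq X$ be finite. For $a\subseteq Y$ and a family $\mathcal A$ of subsets of $Y$, build a model with a root at which exactly the variables in $a$ are true. The root entertains a set of equally close leaves, and each leaf entertains only itself. For each $b\subseteq Y$ there is a leaf whose true variables are $b\cup\{p\}$. For each $b\in\mathcal A$ there is also one whose true variables are $b\cup\{p,q\}$. Some $p$-leaf agrees with the root on all of $X$. So, under each reading, $\langle p,X\rangle q$ is true at the root iff $a\in\mathcal A$.

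Let $\chi$ be an equivalent $\VC$-formula with $m$ conditional subformulas. For each of them, record whether every leaf satisfying its antecedent satisfies its consequent. This record of $m$ bits depends only on $\mathcal A$. Together with $a$, it determines the truth value of every subformula of $\chi$ at the root. Different families must therefore have different records, so $m\ge2^{|Y|}$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{barrier}]
Let $J\subseteq\mathbb N$ be $\Sigma^1_2$-complete. By the normal form for analytical sets \cite{Rogers}, there is a decidable relation $R$ such that, for all $n$ and $x\in2^\omega$, the set
\[
\tau_{n,x}=\{\sigma\in\mathbb N^{<\omega}:R(n,x{\restriction}|\sigma|,\sigma)\}
\]
is a tree, and $n\in J$ iff $\tau_{n,x}$ has no infinite branch for some $x$.

Take distinct variables $p,q,c_n,x_i,a_\sigma$. Compute a Boolean formula $\beta_{n,\sigma}$ in the $x_i$ that expresses $R(n,x{\restriction}|\sigma|,\sigma)$. Let $\Theta$ consist of the formulas
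\[
c_n\land\beta_{n,\sigma i}\ \to\ \Diamond a_{\sigma i}\land[a_{\sigma i}\lor a_\sigma,\emptyset]\lnot a_\sigma
\]
for all $n$, $\sigma$ and $i$, where $\sigma i$ extends $\sigma$ by $i$. The consequent says that some entertainable $a_{\sigma i}$-world is strictly closer than every $a_\sigma$-world.

We claim that $\Theta\cup\{c_n\}$ is satisfiable iff $n\in J$. If it holds at $v$, let $x$ record the values of the $x_i$ at $v$. An infinite branch of $\tau_{n,x}$ would give an infinite descending sequence in $\preceq_v$, so there is none. Conversely, suppose $\tau_{n,x}$ has no infinite branch. Let $v$ make $c_n$ true, give the $x_i$ their values in $x$, and make every other $c_m$ and every $a_\sigma$ false. Let $v$ entertain, for each $\sigma\in\tau_{n,x}$, a world where just $a_\sigma$ is true, and order these worlds by the ordinal rank of $\sigma$ in the tree. Then $v$ satisfies $\Theta\cup\{c_n\}$.

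The set $\Gamma_*=\{q\land\lnot\vartheta:\vartheta\in\Theta\}$ is decidable, since $n$, $\sigma$ and $i$ can be read off each member. Put
\[
\theta_n\ :=\ \lnot q\land\Diamond(p\land\lnot q)\land\langle p,\Gamma_*\rangle(q\land c_n).
\]
Suppose $w$ satisfies the first two conjuncts. Every member of $\Gamma_*$ is false wherever $q$ is false, so some entertainable $p$-world agrees with $w$ on all of $\Gamma_*$. Under each reading, the last conjunct then says that one of the closest such $p$-worlds satisfies $q\land c_n$. A $q$-world agrees with $w$ on $\Gamma_*$ iff it satisfies $\Theta$. So if $\theta_n$ is satisfiable, then $n\in J$.

Conversely, if $n\in J$, take $v$ as above with $p$ and $q$ true. Add a world $w$ where both are false, which entertains $v$ and an equally close $(p\land\lnot q)$-world. Then $w\models\theta_n$. Hence $\lnot\theta_n$ is valid iff $n\notin J$.
\end{proof}

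\end{document}
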